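# A Short Proof of the Vertex Theorem for Intersections of Submodular Epigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given finitely many real-valued submodular functions on the subsets of a common finite set, one can convexify each epigraph separately, with its own continuous variable, and intersect the resulting polyhedra. Baumann, Berckey and Buchheim showed that the vertices of this intersection are exactly the points of the joint graph of the functions. We give a short direct proof. If an inequality valid for one of the polyhedra is tight at a point of that polyhedron, it remains tight when the fractional entries are rounded up and the function is evaluated at the result. Hence every vertex equals its own rounding. The proof needs no explicit inequality description, greedy algorithm, Lovász extension or linear programming duality.

## 1 Introduction

Integer programs often contain several submodular functions of the same binary variables. For a finite set $S$, we call $f\colon 2^S\to\mathbb R$ *submodular* if

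$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\quad\text{for all } A,B\subseteq S .$$

A natural relaxation gives each function its own continuous variable and replaces its epigraph by the convex hull. Intersecting convex hulls usually creates fractional vertices. The main polyhedral result of Baumann, Berckey and Buchheim [1, Theorem 2] states that this does not happen for submodular functions, provided there are no further constraints.

Existing proofs follow two main routes: (a) The inequality description of Edmonds [4] and Lovász [8] is applied to each function, and the inequalities are then compared. (b) A fractional point is decomposed along the chain of its level sets, and this decomposition is shown to be a cheapest one for every submodular function. Both routes first determine the convex hull of a single epigraph completely, and most of the work lies in that step.

In this paper, we show that this step can be omitted. It is enough to know one binary point in the smallest face containing a given point, as long as its choice does not depend on the function. The support of the given point provides it, because the zeros of a nonnegative submodular function are closed under union.

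We fix notation and review earlier arguments in Section 2. The complete proof, consisting of one lemma and its application to a vertex, is given in Section 3. Section 4 contains an optional variant that avoids even the textbook facts on polyhedra. In Section 5, we derive the convex hull and projection statements needed in applications.

## 2 The Problem

We identify a set $A\subseteq S$ with its incidence vector $\mathbf 1_A$ and write $\operatorname{supp}(x)=\{j\in S\mid x_j>0\}$. For $f\colon 2^S\to\mathbb R$, let

$$P_f=\operatorname{conv}\left\{(x,t)\in\{0,1\}^S\times\mathbb R \mid t\ge f(x)\right\}.$$

Throughout, $f_1,\dots,f_k\colon 2^S\to\mathbb R$ are submodular, with $k\ge1$. We assume nothing about their signs, their monotonicity or their values at $\emptyset$. Define

$$P=\left\{(x,y)\in\mathbb R^S\times\mathbb R^k \mid (x,y_i)\in P_{f_i}\text{ for all } i\in\{1,\dots,k\}\right\}$$

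and

$$v_A=(\mathbf 1_A,f_1(A),\dots,f_k(A))\in P\quad\text{for } A\subseteq S .$$

The task is to show that the vertices of $P$ are exactly the points $v_A$.

Our proof uses two general facts; see Schrijver [9, Chapters 7 and 8].

- **(F1)** The sum of a polytope and a finitely generated cone is the solution set of finitely many linear inequalities. This applies to $P_f$ for any set function $f$, since $P_f=\operatorname{conv}\{(\mathbf 1_A,f(A))\mid A\subseteq S\}+\operatorname{cone}\{(0,1)\}$.
- **(F2)** Let $z$ be a vertex of a polyhedron given by finitely many linear inequalities. If every inequality tight at $z$ is also tight at $z'$, then $z'=z$. Indeed, both points $z\pm\varepsilon(z'-z)$ are feasible for small $\varepsilon>0$.

**Earlier Proofs** Baumann et al. [1] use the Edmonds–Lovász description to move a point with $x\in(0,1)^S$ in two opposite directions. Two further lemmas reduce the general case to this one. Kılınç-Karzan et al. [7, Proposition 2] prove a generalization from the same description, using that the greedy inequalities depend linearly on the function. Yu and Küçükyavuz [12] extend the result to $L^\natural$-convex functions.

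The shortest earlier argument known to us is route (b), which is an instance of the common inclusion certificates of Tawarmalani [10]. It is immediate once one has Lovász's theorem that the chain decomposition is a cheapest one. Dughmi [3, Section 3.1] gives a self-contained proof of that theorem in three steps. By compactness, one selects a cheapest decomposition $x=\sum\lambda_A\mathbf 1_A$ that maximizes $\sum\lambda_A|A|^2$. Uncrossing strictly increases this potential, so the decomposition is supported on a chain. Finally, a chain decomposition of $x$ is unique. Alternatively, one sorts $x$, proves the greedy inequality valid, and checks by partial summation that it certifies optimality. None of these steps occurs in Section 3, where an arbitrary decomposition is used as it stands.

**Related Ideas** It is classical that the minimizers of a submodular function are closed under union; see Fujishige [5]. The idea of taking the largest element of several such families comes from constraint satisfaction. It goes back to the max-closed constraints of Jeavons and Cooper [6]. Cooper [2] and Werner [11] combine it with cost reparametrization and arc consistency to show that a linear programming bound is exact for sums of submodular functions. These are the closest arguments to ours. Our contribution is to apply the idea directly to the inequalities tight at a vertex, so that no objective function, dual solution or consistency procedure is needed.

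## 3 A Rounding Approach

We first consider a single function and a single valid inequality.

**Lemma 1.** *Let $f\colon 2^S\to\mathbb R$ be submodular and let $\ell\colon\mathbb R^S\times\mathbb R\to\mathbb R$ be an affine function that is nonnegative on $P_f$. If $\ell(x,t)=0$ for some $(x,t)\in P_f$, then $\ell(\mathbf 1_T,f(T))=0$ for $T=\operatorname{supp}(x)$.*

*Proof.* The last coordinate can be increased arbitrarily within $P_f$, so its coefficient in $\ell$ is nonnegative. Hence $g(A)=\ell(\mathbf 1_A,f(A))$ is a nonnegative multiple of $f(A)$ plus an affine function of $\mathbf 1_A$, and is therefore submodular. Since $g\ge0$, we get

$$g(A\cup B)\le g(A)+g(B)\quad\text{for all } A,B\subseteq S. \tag{1}$$

By definition of $P_f$, the point $(x,t)$ is a convex combination $\sum_r\lambda_r(\mathbf 1_{A_r},t_r)$ with $\lambda_r>0$ and $t_r\ge f(A_r)$. Then

$$0=\ell(x,t)=\sum_r\lambda_r\,\ell(\mathbf 1_{A_r},t_r)\ge\sum_r\lambda_r\,g(A_r),$$

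so $g(A_r)=0$ for all $r$. As $T=\bigcup_r A_r$, inequality (1) yields $g(T)=0$. □

The set $T$ depends neither on $f$ nor on $\ell$. We can thus use it for all functions and all inequalities at once.

**Theorem 1** ([1, Theorem 2]). *Let $S$ be finite and let $f_1,\dots,f_k\colon 2^S\to\mathbb R$ be submodular. Then the vertices of $P$ are exactly the points $v_A$ with $A\subseteq S$.*

*Proof.* By (F1), each $P_{f_i}$ is described by finitely many inequalities $\ell(x,y_i)\ge0$, and together they describe $P$. Let $(x,y)$ be a vertex of $P$ and let $T=\operatorname{supp}(x)$. By Lemma 1, each of these inequalities that is tight at $(x,y)$ is also tight at $v_T$. Hence $(x,y)=v_T$ by (F2).

Conversely, suppose that $v_A$ is the midpoint of two points of $P$. Since $\mathbf 1_A$ is a vertex of $[0,1]^S$, both points have $x=\mathbf 1_A$. For the same reason, $(\mathbf 1_A,y_i)\in P_{f_i}$ forces $y_i\ge f_i(A)$. As the two values of $y_i$ average to $f_i(A)$, both points equal $v_A$. Thus $v_A$ is a vertex. □

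## 4 An Exchange Approach

Facts (F1) and (F2) are only a convenience. To show this, we rephrase the first half of the above proof using nothing but the definitions of a convex hull and an extreme point. The exchange below is the usual uncrossing step, as in [3], but it is applied only once.

Let $z=(x,y)$ be an extreme point of $P$ and let $T=\operatorname{supp}(x)$. For each $i$, the condition $(x,y_i)\in P_{f_i}$ means that there are weights $\lambda_A\ge0$ with

$$\sum_{A\subseteq S}\lambda_A=1,\qquad \sum_{A\subseteq S}\lambda_A\mathbf 1_A=x,\qquad \sum_{A\subseteq S}\lambda_Af_i(A)\le y_i. \tag{2}$$

Let $B$ be a largest set that has positive weight in some solution $\lambda$ of (2). Suppose that $\lambda_A>0$ for some $A\not\subseteq B$. Subtract $\min\{\lambda_A,\lambda_B\}$ from the weights of $A$ and $B$, and add it to the weights of $A\cup B$ and $A\cap B$. By submodularity, (2) still holds. The larger set $A\cup B$ now has positive weight, a contradiction. So $B$ contains every set of positive weight in $\lambda$, which means $B=T$.

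Each of the $k$ systems (2) therefore has a solution with $\lambda_T>0$. Choose $\varepsilon>0$ smaller than these $k$ weights. Subtracting $\varepsilon$ from each of them and dividing all weights by $1-\varepsilon$ shows that $w=(z-\varepsilon v_T)/(1-\varepsilon)$ lies in $P$. Since $z=\varepsilon v_T+(1-\varepsilon)w$ is extreme, we obtain $z=v_T$.

## 5 Applications

In cutting plane algorithms, Theorem 1 is used through the following two consequences, both known from [1].

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$P=\operatorname{conv}\left\{(x,y)\in\{0,1\}^S\times\mathbb R^k\mid y_i\ge f_i(x)\text{ for all } i\right\}.$$

*Moreover, if $f=\sum_i\alpha_if_i$ with $\alpha\in\mathbb R^k_+\setminus\{0\}$, then $P_f$ is the image of $P$ under $(x,y)\mapsto(x,\alpha^\top y)$.*

*Proof.* On $P$, the vector $x$ is bounded, while each $y_i$ is bounded from below and can be increased freely. So $P$ contains no line and has recession cone $\{0\}\times\mathbb R^k_+$. A polyhedron without lines is the sum of the convex hull of its vertices and its recession cone [9, Chapter 8]. Theorem 1 thus gives

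$$P=\operatorname{conv}\{v_A\mid A\subseteq S\}+\left(\{0\}\times\mathbb R^k_+\right),$$

which is the first claim. The given map sends $v_A$ to $(\mathbf 1_A,f(A))$ and the cone onto $\{0\}\times\mathbb R_+$. This proves the second. □

In particular, a point can be separated from the convex hull of the joint epigraph by treating one function at a time. The greedy algorithm [4, 8] remains the tool for finding the violated inequality, but it is not needed to see that these inequalities suffice.

## 6 Conclusion

We have proved the vertex theorem of Baumann, Berckey and Buchheim in full, for arbitrary real-valued submodular functions on a finite ground set. Submodularity enters only through the subadditivity (1) of the slack of a valid inequality. This makes rounding up preserve all tight inequalities simultaneously, so the individual polyhedra never have to be described.
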